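# How to Steer the Feature Trajectory of Overparameterized ℓ₁,₂-Regularized Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Zhang, Fang, Lee and Zhang showed that an infinitely wide CNN with the $\ell_{1,2}$ regularizer has a convex formulation in its feature distributions. They also proposed that training moves these distributions by a differential equation of their own. We show that their objective admits no such equation.

We study gradient flow with at least two hidden layers, a smooth increasing activation such as tanh, no pooling, the cross-entropy loss, and nondegenerate image patches. On a finite time interval, *every* continuous curve of attainable feature distributions, prescribed separately in each layer, is followed to any accuracy from some initialization. The predictions can follow any continuous curve at the same time.

In this initialization the first and output layers are designed. The hidden-to-hidden weights are independent, and at width $m$ each is within total variation $O(m^{-1/2})$ of a standard fan-in initializer with small gain. Two limiting trajectories can coincide for as long as we like and then separate, which also excludes equations with memory. Finally, with a shared first layer and zero output weights, the unmodified uniform and truncated normal initializers start from the same limiting feature distributions and leave along different paths.

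## 1 Introduction

Wide networks trained from independent initializations have unrelated weights but similar features. Gu et al. [1] observed that this similarity lasts through the whole of training, and they offered an account in two parts. The first is a theorem: with the $\ell_{1,2}$ regularizer, the objective of a continuous CNN is convex after a change of variables built on the feature distributions. The second is a hypothesis: the feature distributions obey a differential equation, so networks that start with the same distributions keep the same distributions [1, Section 6.1].

A proof of the hypothesis would be the natural next step, since it would make training a dynamical system on the convex problem. One might expect at least a weaker version to hold, with an equation of higher order, a memory term, or a few additional variables.

We show that all of these fail. For the smooth networks of Section 3, training trajectories are dense among all continuous curves of feature distributions and predictions on $[0,T]$ (Theorem 2). Moreover, the entire history of all variables of the convex formulation does not determine their future (Corollary 1).

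The cause is the regularizer that provides the convexity. Features depend on sums of weights, whereas the $\ell_{1,2}$ penalty shrinks each weight separately until it reaches zero. The histogram of the initial weights thus fixes a schedule on which positive and negative weights disappear. A very small change of this histogram gives their sum any smooth course we choose. We call this *weight programming* (Section 4). Under weight decay the same change has no effect in the limit (Proposition 1). A weaker form of the phenomenon already separates the two entry laws compared in [1] (Theorem 3).

Our results are consistent with the experiments of [1], since independent runs of one of our initializers follow nearly the same path. They show that this agreement cannot be attributed to the initial feature distributions.

**Notations.** We write $|\cdot|$ for the Euclidean norm of an array, $x_+=\max(x,0)$, and $W_2$ for the quadratic Wasserstein distance. The set $\partial|x|$ is $\{\operatorname{sign}x\}$ for $x\ne0$ and $[-1,1]$ for $x=0$. Smooth means $C^\infty$. Constants $C$ may change from line to line. They never depend on the width $m$ or on the scale $B$ of the initialization.

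## 2 Related Work

### 2.1 Dynamics of Overparameterized Networks

**Mean field limits** With one hidden layer, the joint law of a neuron's incoming and outgoing weights satisfies a closed equation [4, 5]. Deep mean field theories [3, 6] keep the weights in the state along with the features. They leave open how much of that state is needed, and which feature trajectories can occur. The convex formulation originates in [2], under smoothness assumptions on the activation, and was extended to CNNs in [1].

**Universality** At the fan-in scale, the limits described by tensor programs [7] are unchanged when Gaussian entries are replaced by other independent centered entries of the same variance, under moment conditions [8]. Theorem 3 shows that the $\ell_{1,2}$ regularizer breaks this kind of universality.

### 2.2 Designed Initializations

Abbe and Sandon [9] design a network and an initialization on which SGD emulates a given learning algorithm. Liu et al. [10] find initializations that lead SGD to poorly generalizing solutions in experiments. Czarnecki et al. [11] show that low-dimensional sections of a loss surface can display arbitrary patterns, although training need not stay in these sections. Here the layered architecture and the objective are those of [1], time is continuous, and the whole path of every feature distribution is prescribed.

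Three ingredients of our proofs are borrowed: the recovery of a density from $x\mapsto\mathbb E(X-x)_+$ [12], cancelling pairs of units with large output weights [13], and the separation of ridge functions by directional derivatives [14].

## 3 Basics

Fix data $(x_i,y_i)_{i\le N}$ and $L\ge2$ hidden convolutional layers. Kernel sizes, strides and zero padding are arbitrary, and there is no pooling. As in [1], there are no biases and the last hidden layer has spatial size one. A *tap* is a position in a kernel, and $\kappa_\ell$ is the number of taps in layer $\ell$.

Layer $\ell$ has a finite set $I_\ell$ of channels, with positive rational masses $\rho_j$ that sum to one. The input channels $f^{(0)}_k$ have equal masses. The network $\theta=(w,u)$ computes

$$g_j^{(\ell)}=\sum_{k\in I_{\ell-1}}\rho_k\,f_k^{(\ell-1)}*w^{(\ell)}_{jk},\qquad f_j^{(\ell)}=h\big(g_j^{(\ell)}\big),\qquad f=\sum_{j\in I_L}\rho_ju_jf_j^{(L)}\in\mathbb R^K .$$

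It has *width $m$* if all hidden masses equal $1/m$. This is the discrete CNN of [1]. The objective is $Q=J+R$, where $J=\frac1N\sum_i\phi(f(x_i),y_i)$ and

$$R=\sum_{\ell=1}^L\lambda^{(\ell)}\sum_{k\in I_{\ell-1}}\rho_k\Psi_k^2+\lambda^{(u)}\sum_{j\in I_L}\rho_j|u_j|^2,\qquad \Psi_k=\sum_{j\in I_\ell}\rho_j\|w^{(\ell)}_{jk}\|_1 .$$

All the coefficients $\lambda$ are positive. Gradients refer to the mean field norm

$$\|\theta\|^2=\sum_{\ell,j,k}\rho_j\rho_k|w^{(\ell)}_{jk}|^2+\sum_j\rho_j|u_j|^2 .$$

Training is the gradient flow of $Q$. For each tap $s$ it reads

$$\dot w^{(\ell)}_{jks}\in-(\nabla J)^{(\ell)}_{jks}-2\lambda^{(\ell)}\Psi_k\,\partial|w^{(\ell)}_{jks}|,\tag{1}$$

$$\dot u_j=-\frac1N\sum_ir_if_j^{(L)}(x_i)-2\lambda^{(u)}u_j,\qquad r_i=\nabla\phi(f(x_i),y_i).\tag{2}$$

We assume the following throughout.

- **Activation.** The function $h$ is smooth and not linear, $h(0)=0$, $h'>0$, and $h',h''$ are bounded.
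- **Loss.** Each $\phi(\cdot,y_i)$ is smooth and nonnegative, and its gradient never vanishes. Cross-entropy is an example.
- **Data.** At some first-layer position connected to the output, write the pre-activation of a filter $a\in\mathbb R^d$ on $x_i$ as $\langle a,z_i\rangle$. The patches $z_i$ are nonzero, pairwise non-parallel, and span $\mathbb R^d$. Without padding this holds for almost all data with $N\ge d\ge2$.

Since $R$ is convex, $\nabla J$ is locally Lipschitz and $Q\ge0$, the flow exists for all time and is unique [15].

The *feature* of a channel is the array $(g_j^{(\ell)}(x_i))_{i\le N}$. The feature distribution $p^{(\ell)}$ gives it mass $\rho_j$. Let $\mathcal V^{(\ell)}$ be the set of features attainable in layer $\ell$ by networks of any width. It is a finite-dimensional linear space, because networks can be placed side by side. With $Y=(f(x_i))_{i\le N}$, we compare two networks, or two pairs $(p,Y)$, by

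$$\operatorname{dist}=\max_\ell W_2\big(p^{(\ell)},p'^{(\ell)}\big)+|Y-Y'| .$$

A *base law* $\nu$ is a symmetric law on $[-1,1]$ with a smooth positive density, such as the uniform law or a truncated normal. We write $B\nu$ for the law of $BX$ with $X\sim\nu$. Because of the factor $1/m$ in the forward pass, fan-in initialization [16] corresponds to $B$ proportional to $\sqrt m$. We call $B/\sqrt m$ the *gain*.

## 4 Weight Programming

Consider the weights joining two large groups of identical channels. They all receive the same loss gradient $G(t)$, and the network depends on them through their mean. The next lemma shows that their initial law can dictate how this mean moves.

**Lemma 1.** *Fix a base law $\nu$, a number $\Lambda>0$ and smooth functions $\bar w,G$ on $[0,T]$. For every sufficiently large $B$ there is a random process $Z$, determined by $Z(0)$, such that:*

1. *$|Z|\le B$, the paths are $CB$-Lipschitz, and the law of $Z(0)$ is within total variation $C/B$ of $B\nu$;*
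2. *$\dot Z\in-G-\Lambda\,\mathbb E|Z|\;\partial|Z|$ for almost every $t$;*
3. *$\mathbb EZ(t)=\bar w(t)$ for all $t$, while $\mathbb E|Z(t)|$ does not depend on $\bar w$ or $G$.*

The last property lets us program all the groups at once, although (1) couples them through $\Psi_k$.

Call a smooth curve of networks $\bar\theta(t)$, with fixed channels and masses, *admissible* if it satisfies (2) and satisfies (1) for $\ell=1$. Its kernels in layers $2,\dots,L$ are unconstrained. If all $\rho_jm$ are integers, the *blow-up* of $\bar\theta$ to width $m$ replaces each hidden channel $j$ by $\rho_jm$ copies. This preserves feature distributions, predictions and gradient entries.

**Theorem 1.** *Let $\bar\theta$ be admissible on $[0,T]$ and let $\nu$ be a base law. There is a constant $C$ such that, for every width $m$ as above and every $C\le B\le\sqrt m/C$, some initialization has the following properties.*

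1. *The first and output layers are those of the blow-up of $\bar\theta(0)$.*
2. *The entries of layers $2,\dots,L$ are independent and lie in $[-B,B]$. Each has a law within total variation $C/B$ of $B\nu$.*
3. *With probability at least $1-Ce^{-m/2}$, gradient flow satisfies*

$$\sup_{t\le T}\operatorname{dist}\big(\theta(t),\bar\theta(t)\big)\le CB/\sqrt m .\tag{3}$$

**Remark 1.** The order $1/B$ cannot be improved. A law on $[-B,B]$ within total variation $\tau$ of $B\nu$ has mean at most $2B\tau$ in absolute value. If $\tau=o(1/B)$ and $B=o(\sqrt m)$, the second-layer features therefore start at zero in the limit. Prescribing a whole trajectory takes a perturbation of the same order as prescribing its starting point.

## 5 Trajectory Characterization

We first determine which curves training can approximate (Section 5.1), and then isolate the role of the regularizer (Section 5.2).

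### 5.1 Every Curve Is Approximately a Trajectory

Theorem 1 leaves the first and output layers to their own equations. We control them indirectly, through a small group of programmed channels that corrects the predictions and sends chosen gradients back to the first layer.

A *target* consists of $W_2$-continuous curves $p_t^{(\ell)}$ of probability measures with finite second moment on $\mathcal V^{(\ell)}$, for $\ell=1,\dots,L$, and a continuous curve $Y_t\in\mathbb R^{N\times K}$. No relation among these curves is required.

**Theorem 2.** *For every target on $[0,T]$ and every $\varepsilon>0$ there is an admissible curve $\bar\theta$ that stays within distance $\varepsilon$ of it. The initializations of Theorem 1 therefore give, with probability at least $1-Ce^{-m/2}$,*

$$\sup_{t\le T}\operatorname{dist}\big(\theta(t),(p_t,Y_t)\big)\le\varepsilon+CB/\sqrt m .$$

*For finitely many targets, the admissible curves can share their channels and masses, and can be chosen to coincide on $[0,T_0]$ whenever their targets do.*

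Taking $B=\sigma\sqrt m$ with a small fixed gain $\sigma$ gives error $2\varepsilon$, with a perturbation of $O(m^{-1/2})$ per entry. Keeping $B$ fixed gives convergence to $\bar\theta$ as $m\to\infty$. Applied to two targets that separate after $T_0$, the latter choice yields the following.

**Corollary 1.** *For every $T_0\ge0$ there are two sequences of initializations as in Theorem 1 whose trajectories converge in probability, in $\operatorname{dist}$ and uniformly on $[0,T_0+1]$, to deterministic curves of networks. The two curves are identical on $[0,T_0]$. At time $T_0+1$ their feature distributions differ in every layer.*

**Discussion:**

- The variables of the convex formulation in [1] are $p$, $\tilde w=\rho_j\rho_k\bar w_{jk}$ and $\tilde u=\rho_j\bar u_j$. All three agree on $[0,T_0]$ in Corollary 1. Hence no rule valid for all these initializers determines their future from their past, whatever its order, memory or regularity.
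- A target may start near the optimum and leave it, or repeat a loop many times. This is compatible with the decrease of $Q$. The regularizer starts at order $B^2$, almost all of it due to weights that cancel and are invisible in $\tilde w$.
- A second hidden layer is necessary for Corollary 1. With $L=1$ an admissible curve is itself a gradient flow, so its initial point determines it.

### 5.2 The Role of the Regularizer

**Proposition 1.** *Replace $R$ by weight decay $\lambda\|\theta\|^2$, and let $\bar\theta$ be a gradient flow of the resulting objective. In the blow-up of $\bar\theta(0)$, replace the entries of layers $2,\dots,L$ by any independent variables in $[-B,B]$ with the same means. For $1\le B\le\sqrt m/C$, the bound (3) holds with probability at least $1-Ce^{-m/2}$, and $C$ does not depend on the entry laws.*

Under weight decay, then, only the means matter in this regime. However, the change of variables in [1] does not make weight decay convex. It turns the penalty on a hidden-to-hidden layer into $\sum|\tilde w_{jk}|^2/(\rho_j\rho_k)$. If a network is mixed with the zero network in proportions $\gamma$ and $1-\gamma$, this penalty is constant for $\gamma\in(0,1]$ and vanishes at $\gamma=0$.

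## 6 Two Standard Initializers

In [1, Section 6.2], uniform and normal initializers produce different paths, and this is ascribed to different initial feature distributions. We show that the paths can differ even when those distributions agree. No law is perturbed here, and the gain is arbitrary. Put

$$\gamma(\nu)=\frac{(\mathbb E|X|)^2}{\mathbb EX^2},\qquad X\sim\nu .$$

The uniform law has $\gamma=3/4$. A truncated normal is a nontrivial scale mixture of centered uniform laws, so it has $\gamma<3/4$ by the Cauchy–Schwarz inequality.

**Theorem 3.** *Let $\nu_1,\nu_2$ be base laws with $\gamma(\nu_1)\ne\gamma(\nu_2)$, and let $\sigma>0$. Initialize two networks of width $m$ with $u=0$ and the same first layer, a blow-up of fixed filters that are not all zero. In network $n\in\{1,2\}$, draw the remaining entries independently from $\nu_n$, rescaled to variance $\sigma^2m$. Then, as $m\to\infty$:*

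1. *In every layer, the two initial feature distributions converge in probability, in $W_2$, to the same limit.*
2. *There are $c,t_0>0$ such that, for each $t\in(0,t_0]$, the second-layer feature distributions at time $t$ are at $W_2$ distance at least $ct$ with probability tending to one.*

## 7 Conclusions

The convex formulation of [1] describes the objective, but it cannot be strengthened to a closed description of training. Such a description must retain information about the distribution of the weights that the features do not contain.

Our results concern gradient flow on finite intervals, with smooth activations and no pooling. They do not cover ReLU networks or the limit $t\to\infty$. In Theorem 2 the permitted gain depends on the target and on the accuracy.

# Appendix

Section A constructs the programmed laws. Section B passes to finite width. Section C builds the admissible curves, and Section D treats the standard initializers.

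## A Proof for Lemma 1

Let $c(x)=\mathbb E(X-x)_+$ for $X\sim\nu$ and $x\in[0,1]$. Then $c''$ is the density of $\nu$, $c'(0)=-1/2$, $c(1)=c'(1)=0$, and $c>0$ on $[0,1)$. Put $c_B=(1-1/B)c$ and define

$$\dot\vartheta=2\Lambda c_B(\vartheta),\quad\vartheta(0)=0,\qquad S_\pm(t)=\vartheta(t)\pm\frac1B\int_0^tG .$$

The solution with $c$ in place of $c_B$ dominates $\vartheta$ and never reaches the equilibrium $1$. So for large $B$ we have $S_\pm(T)\le x_1<1$ and $\dot S_\pm\ge c_0>0$, with $x_1,c_0$ independent of $B$. The inverses $S_\pm^{-1}$ are then bounded in $C^2$, uniformly in $B$.

**The law.** Define $c_\pm$ on $[0,S_\pm(T)]$ by

$$c_\pm(S_\pm(t))=c_B(\vartheta(t))\pm\frac{\bar w(t)}{2B}.\tag{4}$$

The right side differs from $c(S_\pm(t))$ by $O(1/B)$ in $C^2[0,T]$. Hence $c_\pm-c=O(1/B)$ in $C^2$. Extend this difference to $[0,1]$ by its second-order Taylor polynomial at $S_\pm(T)$, multiplied by a fixed cutoff that equals one on $[0,x_1]$ and vanishes near $1$. For large $B$,

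$$c_\pm''=c''+O(1/B)>0,\qquad c_\pm(x)=\int_0^1(y-x)_+\,c_\pm''(y)\,dy .$$

Differentiating (4) at $t=0$ gives

$$\int_0^1c_\pm''=-c_\pm'(0)=\frac{q\mp\alpha}{1\pm\beta},\qquad q=\frac{1-1/B}{2},\quad\alpha=\frac{\dot{\bar w}(0)}{2B\dot\vartheta(0)},\quad\beta=\frac{G(0)}{B\dot\vartheta(0)} .$$

These two masses add up to

$$\frac{2q+2\alpha\beta}{1-\beta^2}=1-\frac1B+O(B^{-2})\le1 .$$

Let $X_0$ have density $c_+''(x)$ for $x>0$ and $c_-''(-x)$ for $x<0$, with the remaining mass at zero. Its law is within total variation $C/B$ of $\nu$.

**The process.** Set

$$Z(t)=B\big(X_0-S_+(t)\big)_+-B\big(-X_0-S_-(t)\big)_+ .$$

Property 1 is immediate. By (4), $\mathbb EZ=\bar w$ and $\mathbb E|Z|=2Bc_B(\vartheta)$, which gives property 3 and $\Lambda\mathbb E|Z|=B\dot\vartheta$.

While $Z\ne0$ we have $\dot Z=-G-B\dot\vartheta\operatorname{sign}Z$. Once $Z$ reaches zero it stays there, and the inclusion still holds because $\dot S_\pm>0$ means $|G|<B\dot\vartheta$. This is property 2. ∎

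## B Proofs for Theorem 1 and Proposition 1

For $\ell\ge2$, let $w_s^{(\ell)}$ be the $m\times m$ matrix of tap $s$. For two networks of width $m$ put

$$\Delta(\theta,\bar\theta)=\|w^{(1)}-\bar w^{(1)}\|+\|u-\bar u\|+\sum_{\ell\ge2}\sum_s\frac1m\big\|w_s^{(\ell)}-\bar w_s^{(\ell)}\big\|_{\rm op}.$$

The operator norm is at most the Frobenius norm, so $\Delta\le C\|\theta-\bar\theta\|$.

**Lemma 2.** *If the entries of $\bar\theta$ are bounded by a constant and $\Delta\le1$, then*

$$\operatorname{dist}(\theta,\bar\theta)+\|\nabla J(\theta)-\nabla J(\bar\theta)\|\le C\Delta .$$

*Proof.* Measure arrays by their root mean square over channels. For $\ell\ge2$ write $g^{(\ell)}=\mathcal W_\ell f^{(\ell-1)}$. The linear map $\mathcal W_\ell$ is a sum over taps of $w_s^{(\ell)}/m$ tensored with a selection of positions. Thus $\|\mathcal W_\ell-\bar{\mathcal W}_\ell\|\le\Delta$, and both maps have norm at most $C$.

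Since $h$ is Lipschitz, induction on $\ell$ shows that the pre-activations, activations, outputs and vectors $r_i$ of the two networks are bounded by $C$ and differ by at most $C\Delta$. Coupling channels with the same index bounds $\operatorname{dist}$.

For each sample, backpropagation computes

$$b_j^{(L)}=\langle u_j,r_i\rangle,\qquad\delta^{(\ell)}=h'(g^{(\ell)})\,b^{(\ell)},\qquad b^{(\ell-1)}=\mathcal W_\ell^*\delta^{(\ell)} .$$

Every entry of $\bar b^{(\ell)}$ is bounded, because the entries of $\bar\theta$ are. The identity

$$\delta-\bar\delta=h'(g)(b-\bar b)+\big(h'(g)-h'(\bar g)\big)\bar b$$

and downward induction show that $\delta^{(\ell)}$ and $\bar\delta^{(\ell)}$ differ by at most $C\Delta$.

Each tap of the gradient is a sum, over samples and positions, of outer products of $\delta^{(\ell)}/N$ with $f^{(\ell-1)}$. The mean field norm of an outer product is the product of the two root mean squares. This bounds the difference of the kernel gradients, and (2) handles the gradient in $u$. ∎

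**Lemma 3.** *Let $U(t)$, $t\in[0,T]$, be random $m\times m$ matrices whose entries are bounded by $CB$ and are $CB$-Lipschitz in $t$. Suppose that for each $t$ the entries are independent and centered. Then $\sup_t\|U(t)\|_{\rm op}/m\le C'B/\sqrt m$ with probability at least $1-C'e^{-m/2}$.*

*Proof.* An $m\times m$ matrix with independent centered entries bounded by $b$ has norm at most $C_0b\sqrt m$ with probability at least $1-2e^{-m}$, where $C_0$ is absolute [17, Theorem 4.4.5]. Apply this on a time grid of spacing $m^{-1/2}$. Between grid points, $U/m$ changes by at most $CB/\sqrt m$ in operator norm. ∎

*Proof of Theorem 1.* Identify $\bar\theta$ with its blow-up and put $\eta=B/\sqrt m$. For each entry of a layer $\ell\ge2$, apply Lemma 1 with

$$\bar w=\bar w^{(\ell)}_{jks},\qquad G=\big(\nabla J(\bar\theta)\big)^{(\ell)}_{jks},\qquad\Lambda=2\lambda^{(\ell)}\kappa_\ell .$$

Only finitely many such triples occur, and they do not depend on $m$.

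Take the resulting processes independently over the entries. Let $\theta^\circ(t)$ consist of these processes and the first and output layers of $\bar\theta(t)$. Start gradient flow from $\theta(0)=\theta^\circ(0)$. Properties 1 and 2 hold.

Apply Lemma 3 to the matrices $Z-\mathbb EZ$ and $|Z|-\mathbb E|Z|$ of every tap. By Lemma 1, $\mathbb E|Z|$ is the same for all entries of a layer. Multiplying the transpose of the second matrix by the constant vector therefore controls the column averages $\Psi_k^\circ$ of $\theta^\circ$. With the required probability, for all $t\le T$ and $\ell\ge2$,

$$\Delta(\theta^\circ,\bar\theta)\le C\eta,\qquad\frac1m\sum_k\big(\Psi_k^\circ-\kappa_\ell\,\mathbb E|Z|\big)^2\le C\eta^2 .$$

Property 2 of Lemma 1 and the admissibility of $\bar\theta$ now give

$$\dot\theta^\circ\in-\nabla J(\bar\theta)-\partial R(\theta^\circ)+e,\qquad\|e\|\le C\eta .$$

Let $D=\|\theta-\theta^\circ\|$, so that $\Delta(\theta,\bar\theta)\le C(D+\eta)$. The subdifferential of the convex function $R$ is monotone. As long as $\Delta(\theta,\bar\theta)\le1$, Lemma 2 therefore yields

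$$\frac12\frac{d}{dt}D^2\le D\big(\|\nabla J(\theta)-\nabla J(\bar\theta)\|+\|e\|\big)\le CD(D+\eta).$$

Since $D(0)=0$, Grönwall's inequality gives $D\le C\eta$. For $\eta$ below a constant this keeps $\Delta<1$ on all of $[0,T]$. Lemma 2 then gives (3). ∎

*Proof of Proposition 1.* Use the processes $Z(t)=\bar w(t)+e^{-2\lambda t}\big(Z(0)-\bar w(0)\big)$. Then $\dot\theta^\circ=-\nabla J(\bar\theta)-2\lambda\theta^\circ$ exactly, and Lemma 3 gives $\Delta(\theta^\circ,\bar\theta)\le C\eta$. The preceding argument applies with $e=0$. ∎

## C Proof for Theorem 2

Let $\psi$ be the $(L-1)$-fold iterate of $h$. Since $h$ is nonlinear with bounded derivative, it is not a polynomial. Neither is $\psi$. Otherwise boundedness of $\psi'$ would give $\psi(x)=cx$ with $c>0$, and so $h(cx)=ch(x)$. For $c\ne1$, iterating towards zero makes $h$ linear. For $c=1$, an increasing map with an iterate equal to the identity is the identity.

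**Lemma 4.** *Let $\psi$ be smooth and not a polynomial, with $\psi(0)=0$. Let $H=(H_1,\dots,H_N)$ be nonzero, pairwise non-parallel vectors in $\mathbb R^n$. Collect the values and gradients of a ridge function at these points:*

$$\Gamma_H(\omega)=\big(\psi(\langle\omega,H_i\rangle),\ \psi'(\langle\omega,H_i\rangle)\,\omega\big)_{i\le N}\in\mathcal E=(\mathbb R\times\mathbb R^n)^N .$$

*The vectors $\Gamma_H(\omega)$ span $\mathcal E$. So do the derivatives $D\Gamma_H(\omega)\zeta$, for $\omega,\zeta\in\mathbb R^n$.*

*Proof.* Suppose that for all $\omega$,

$$\sum_i\Big[\alpha_i\psi(\langle\omega,H_i\rangle)+\psi'(\langle\omega,H_i\rangle)\langle\omega,\beta_i\rangle\Big]=0 .$$

For $i\ge2$ choose $v_i\perp H_i$ with $\langle v_i,H_1\rangle=1$. The $i$-th summand is affine along $v_i$, so $\prod_{i\ge2}\partial_{v_i}^2$ removes all summands but the first. With $y=\psi^{(2N-2)}$ and $x=\langle\omega,H_1\rangle$, it leaves

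$$\alpha'y(x)+y'(x)\langle\omega,\beta_1\rangle=0,\qquad\alpha'=\alpha_1+2\sum_{i\ge2}\langle v_i,\beta_1\rangle .$$

Since $y'\not\equiv0$, varying $\omega$ at fixed $x$ shows that $\beta_1=bH_1$ for some $b$. If $b\ne0$, then $\alpha'y+bxy'=0$, so $y$ is a multiple of a power on each half-line. Smoothness at zero would make $y$ a polynomial, which it is not. Thus $\beta_1=0$, and then $\alpha_1=0$. The same holds for every index, which proves the first claim.

A linear functional that annihilates all the derivatives is constant on the range of $\Gamma_H$. As $\Gamma_H(0)=0$, it vanishes there and is therefore zero. ∎

We treat finitely many targets together, making the same choices for targets with the same past.

**Step 1: Smooth approximation.** Take a fine time grid $t_0=0<t_1<\cdots$. Approximate each $p^{(\ell)}_{t_k}$ in $W_2$ by a uniform distribution on $n$ points of $\mathcal V^{(\ell)}$, with one $n$ for all of them. Label the points so that consecutive configurations are optimally matched.

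Keep configuration $0$ on $[t_0,t_1]$. On $[t_k,t_{k+1}]$, move along straight lines from configuration $k-1$ to configuration $k$, with a smooth time profile that is flat at both ends. This gives smooth curves $v_j^{(\ell)}(t)$ that depend only on the past of the target. Treating $Y$ in the same way gives $\bar Y(t)$.

Each $v_j^{(1)}(t)$ is the feature of a filter $a_j(t)$, depending linearly on it. We also need a smooth subgradient along these filters. For a small $\tau>0$ choose smooth odd functions $\chi$ and $\varsigma$ such that:

- $\chi=0$ on $[-\tau,\tau]$, $\chi\ge0$ on $[0,\infty)$, and $|\chi(x)-x|\le2\tau$;
- $|\varsigma|\le1$, and $\varsigma=1$ on $[\tau,\infty)$.

Then $\varsigma(x)\in\partial|\chi(x)|$, and $|\chi|=\varsigma\chi$ is smooth. Apply $\chi$ to every entry of $a_j(t)$ and update $v_j^{(1)}$. The regularization term of (1) for $\ell=1$ now has a smooth selection. All errors so far can be made to total less than $\varepsilon/2$.

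**Step 2: The channels.** We specify the *effective* weights $\rho_kw_{jk}$ and $\rho_ju_j$, which determine the forward pass whatever the masses are. Kernels not mentioned are zero. There are four kinds of channels.

- *Library.* This is a fixed network in layers $1,\dots,L-1$. For each $\ell\ge2$, every $v\in\mathcal V^{(\ell)}$ can be read from its layer $\ell-1$ by kernels linear in $v$. It is obtained by placing side by side networks that realize a basis of each $\mathcal V^{(\ell)}$.
- *Main channels.* There are $n$ in each layer, with features $v_j^{(\ell)}(t)$. For $\ell\ge2$ they read from the library.
- *Separators.* These are $N$ fixed first-layer filters for which the matrix $(h(\langle a_j,z_i\rangle))_{i,j}$ is invertible. They exist by Lemma 4, applied to $h$ and the patches.
- *Controller.* These channels are defined next.

Let $H_i(t)=(h(\langle a_j(t),z_i\rangle))_{j\in I_1}$, where $j$ now runs over all first-layer channels. The separators make $H_1(t),\dots,H_N(t)$ linearly independent. Over all times and targets, the tuples $H(t)$ form a compact set $\mathcal H$.

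Surjectivity is an open condition. By Lemma 4 and compactness, there are finitely many pairs $(\omega_k,e_k)\in\mathbb R^{I_1}\times\mathbb R^K$ such that

$$S_H\zeta=\sum_ke_k\otimes D\Gamma_H(\omega_k)\zeta_k$$

maps onto $\mathbb R^K\otimes\mathcal E$ for every $H\in\mathcal H$.

Fix a path of taps from the position of the patches $z_i$ to the output. A *chain* with parameter $\omega$ has one channel in each layer $2,\dots,L$ and uses only these taps. Its effective weights are $\omega$ in layer $2$ and $1$ afterwards. On $x_i$ it computes $\psi(\langle\omega,H_i\rangle)$. For each $k$ the controller has two chains, with parameters

$$\omega_k^+=\omega_k+\zeta_k(t),\qquad\omega_k^-=\omega_k,$$

where $|\zeta|\le1$.

All features are bounded independently of the masses. Give the main channels of each layer equal rational masses, with total close enough to one, and share the rest among the other channels. The feature distributions are then within the required distance of the target. It remains to obtain admissibility and the predictions $\bar Y$.

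**Step 3: What the controller must supply.** Put $r_i(t)=\nabla\phi(\bar Y_i(t),y_i)\ne0$. Define the output weights of the main channels by solving (2) with these $r_i$, starting from zero. Their contribution $f_t^0$ to the output is then known and smooth in $t$.

Write the controller's contribution as a function $\Phi_t:\mathbb R^{I_1}\to\mathbb R^K$. The predictions equal $\bar Y$ if

$$\Phi_t(H_i)=\bar Y_i-f_t^0(x_i).\tag{5}$$

Equation (1) for $\ell=1$, with the smooth selection from Step 1 and constant signs for the fixed filters, prescribes each $\partial J/\partial a_j$ as a smooth function of $t$. After subtracting the known contribution of $f^0$, it takes the form

$$\frac1N\sum_i\langle r_i,\partial_j\Phi_t(H_i)\rangle\,h'(\langle a_j,z_i\rangle)\,z_i=F_j(t),$$

with $F_j$ smooth. The patches span $\mathbb R^d$, so a fixed linear right inverse gives $F_j=\sum_i\alpha_{ij}(t)z_i$. It therefore suffices that

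$$\partial_j\Phi_t(H_i)=\frac{N\alpha_{ij}\,r_i}{|r_i|^2\,h'(\langle a_j,z_i\rangle)} .\tag{6}$$

Conditions (5) and (6) say that the values and gradients of $\Phi_t$ at the points $H_i(t)$ equal a known smooth curve $E(t)\in\mathbb R^K\otimes\mathcal E$.

**Step 4: Solving for the controller.** For a small $\mu>0$, write the effective output weights of the chains as

$$\mu^{-1}e^{-2\lambda^{(u)}t}\big(\pm e_k+q_k^\pm(t)\big).$$

With $\xi=\mu e^{2\lambda^{(u)}t}E(t)$, conditions (5) and (6) become

$$\sum_k\Big[(e_k+q_k^+)\otimes\Gamma_H(\omega_k+\zeta_k)+(-e_k+q_k^-)\otimes\Gamma_H(\omega_k)\Big]=\xi .\tag{7}$$

The left side vanishes at $\zeta=0$, $q=0$. Substitute $\zeta=S_H^\top z$. The derivative in $z$ at that point is the invertible matrix $S_HS_H^\top$. By the implicit function theorem and compactness, (7) has a unique small solution $z$ when $H$ is near $\mathcal H$ and $|q|,|\xi|$ are below some fixed $r_0>0$. This defines a smooth function $\zeta(H,q,\xi)$, with $|\zeta|\le1$ if $r_0$ is small.

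Let $\rho_k^\pm$ be the masses of the chains' last channels. Equation (2) for these channels becomes

$$\dot q_k^\pm=-\mu e^{2\lambda^{(u)}t}\,\frac{\rho_k^\pm}{N}\sum_ir_i\,\psi(\langle\omega_k^\pm,H_i\rangle).$$

Insert $\zeta(H(t),q,\xi(t))$ and start from $q(0)=0$. This is a smooth ordinary differential equation whose right side is $O(\mu)$. For small $\mu$, both $|q|$ and $|\xi|$ stay below $r_0$ throughout $[0,T]$.

We have obtained a smooth curve of networks. By (5) its predictions are $\bar Y$, so the vectors $r_i$ used above are its true loss gradients. Every output weight satisfies (2), and by (6) every first-layer filter satisfies (1). The curve is admissible and within $\varepsilon$ of the target.

The channels, masses, $\mu$ and the function $\zeta(H,q,\xi)$ are common to all targets. If two targets agree on $[0,T_0]$, their differential equations and initial values agree there, and so do the resulting curves. ∎

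## D Proof for Theorem 3

**Initial distributions.** We use induction on $\ell$, the first layers being equal. Suppose the feature distributions of layer $\ell-1$ converge in $W_2$, in probability, to a common limit. The empirical second moments of the activations then converge, and $\max_k|f_k^{(\ell-1)}|^2/m\to0$.

Given layer $\ell-1$, the channels of layer $\ell$ are independent and identically distributed. Each feature is a linear combination of the independent centered variables $w_{jks}/m$, which have variance $\sigma^2/m$ and size $O(m^{-1/2})$. By Lindeberg's theorem its conditional law converges, with its second moments, to a Gaussian that does not depend on the base law. Coupling each channel with an independent draw from that Gaussian shows that the empirical distribution has the same limit in $W_2$.

**The flow without the loss.** Fix one of the networks. Write its initial entries as $BX_{jks}$, where $B^2=\sigma^2m/\mathbb EX^2$. Let $\theta^\circ$ be the gradient flow of $R$ alone from the same point. Its first layer is deterministic and common to both networks, and $u^\circ=0$.

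In a layer $\ell\ge2$ the solution is

$$w^\circ_{jks}=B\operatorname{sign}(X_{jks})\big(|X_{jks}|-\vartheta_k\big)_+,\qquad\dot\vartheta_k=\frac{2\lambda^{(\ell)}}m\sum_{j,s}\big(|X_{jks}|-\vartheta_k\big)_+,\quad\vartheta_k(0)=0 .$$

Take $\ell=2$ and $\Lambda=2\lambda^{(2)}\kappa_2$. Hoeffding's inequality, with a union bound over $k$ and a grid of thresholds, shows that the right side converges uniformly in probability to $\Lambda\mathbb E(|X|-\vartheta)_+$. By Grönwall's inequality, all $\vartheta_k$ converge uniformly to the solution of

$$\dot\vartheta=\Lambda\,\mathbb E(|X|-\vartheta)_+,\qquad\vartheta(0)=0 .$$

The same concentration bound gives, uniformly in $k$ and $s$,

$$\frac1m\sum_j\Big(\frac{w^\circ_{jks}(t)}B\Big)^2\to V(t):=\mathbb E\big(|X|-\vartheta(t)\big)_+^2 .$$

Here $V$ is smooth and $V'(0)=-2\Lambda(\mathbb E|X|)^2$.

Let $M^\circ(t)$ be the root mean square of the second-layer features of $\theta^\circ$. Let $f_{k,s}(t)$ be the array of first-layer activations that tap $s$ reads from channel $k$, and put $A(t)=\frac1m\sum_{k,s}|f_{k,s}(t)|^2$. The function $A$ is continuous and depends neither on $m$ nor on the base law. Also $A(0)>0$, because some filter is nonzero and the patches span $\mathbb R^d$.

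Condition on the magnitudes $|X_{jks}|$. The signs remain independent and uniform, so the second-layer features are independent and have bounded fourth moments. Hence $M^\circ(t)^2$ has conditional variance $O(1/m)$. Computing its conditional mean gives, in probability,

$$M^\circ(t)^2\to\sigma^2A(t)\frac{V(t)}{V(0)}=\sigma^2A(t)\big(1-2\Lambda\gamma(\nu)\,t+O(t^2)\big).\tag{8}$$

**Restoring the loss.** Lemma 3, applied conditionally on the magnitudes, shows that all layer maps of $\theta^\circ$ have norm at most $C$ on $[0,1]$, with probability tending to one. The same then holds for $\theta$ as long as $\|\theta-\theta^\circ\|\le1$. In that range, the forward and backward recursions of Lemma 2 give

$$\|\nabla_uJ\|\le C,\qquad\|\nabla_wJ\|\le C\|u\| .$$

Monotonicity of $\partial R$, used separately in $u$ and in $w$, yields $\|u(t)\|\le Ct$ and then $\|w(t)-w^\circ(t)\|\le Ct^2$. These bounds keep $\|\theta-\theta^\circ\|<1$ up to a fixed positive time. By the forward recursion, the root mean square $M(t)$ of the true second-layer features satisfies $|M(t)-M^\circ(t)|\le Ct^2$.

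Combining this with (8) for the two networks, we obtain for small $t$

$$|M_1(t)-M_2(t)|\ge\sigma\sqrt{A(t)}\,\Lambda\,|\gamma(\nu_1)-\gamma(\nu_2)|\,t-Ct^2-o(1),$$

where $o(1)$ tends to zero in probability. The $W_2$ distance between two distributions is at least the difference of their root mean squares. Choosing $t_0$ small completes the proof. ∎
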